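# Inductive Inference of an Approximate Concept in Probability Is Complete for Π⁰₄ Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesis space need not contain the concept that produced the data. Mukouchi proposed that a learner should then find a minimal concept of the space that includes the target, whenever one exists. We study this problem for learners that need not be computable and that must be correct with probability tending to one. Equivalently, the learner receives independent random positive examples.

We show that deciding whether such a learner exists is many-one equivalent to deciding the winner of an infinite game with a $\Pi^0_4$ winning condition. This holds already for automatic classes, which are families of regular languages presented by one finite automaton and for which ordinary inferability is decidable. No arithmetical, $\Sigma^1_1$ or $\Pi^1_1$ condition characterizes the classes that have such a learner. We also construct an automatic class for which ZFC proves that a learner exists, although the least transitive model of ZFC without the power set axiom contains none.

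## 1. Introduction

In Gold's identification in the limit [13], the target is a member of a given class. Angluin [2] characterized the classes inferable from positive data by means of finite tell-tales. Her theorem reduces a question about all learners and all infinite presentations to a question about finite sets.

Mukouchi [22] argued that a machine which looks for a law behind experimental data cannot assume that the law is among its hypotheses. He allowed an arbitrary target and asked for a minimal concept of the class that includes it, provided that there is one. He proved that finite elasticity and M-finite thickness together suffice, and observed that the usual argument by tell-tales breaks down. Kobayashi and Yokomori [19] later characterized the inference of least upper approximations. Freydenberger and Reidenbach [11] characterized the inference of descriptive patterns for targets from an indexed family.

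Recently Høgsgaard and Pabbaraju [15] studied the statistical form of the problem under the name *minimal identification*. Examples are drawn from an arbitrary distribution, and the probability of a wrong guess must tend to zero. They showed that a tell-tale inside the support suffices, and gave evidence that such a condition is needed.

In this paper we ask what the counterpart of Angluin's theorem is for this criterion. As in Mukouchi's definition, success is required on every target that has a minimal concept. As is usual in statistical learning, a learner is an arbitrary function. We obtain the following results.

1. If every nonempty finite subset of a concept in the class has a minimal concept, then tell-tales inside the target are necessary and sufficient (Theorem 3.2).
2. In general, the existence of a learner is complete for $\Pi^0_4$ games. Hardness holds for automatic classes that are inferable in the limit in the ordinary sense. If negative examples are also given, it holds even for automatic classes in which every target has a minimal concept (Theorem 5.2).
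3. ZFC proves that every indexed family has either a learner or a presentation strategy that defeats all learners (Theorem 3.3). Without the power set axiom this dichotomy is unprovable, even for automatic classes. It stays unprovable if the strategy is replaced by any other sound $\Sigma^1_2$ obstruction, for example an infinite chain or tree with an arithmetical property (Corollary 6.5).

The complexity of learnability has been studied in other settings. Beros [6] located the standard criteria for r.e. families in the arithmetical hierarchy. Rossegger, Slaman and Steifer [23] proved that learnability of Borel equivalence relations is $\Pi^1_1$-complete. Bousquet et al. [9] used the determinacy of open games to characterize learning rates by infinite trees.

There are also earlier unprovability results. Those of Ben-David et al. [4, 5] concern uncountable domains, and those of Caro [10] encode consistency statements. Our example is a countable family of regular languages, and its learners are absent from a transitive model that is correct about every $\Pi^1_1$ statement.

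Section 2 fixes the definitions, and Section 3 gives the two characterizations. Section 4 contains the main argument, which simulates a game by a problem of selecting a correct guess. Section 5 realizes such problems by automatic classes. Section 6 derives the undefinability and unprovability results.

## 2. Preliminaries

Let $N=\{0,1,2,\dots\}$. For a sequence $x$, its initial segment of length $n$ is $x[n]$. A *tree* is a set $T$ of binary strings closed under initial segments, and $[T]$ is the set of its infinite branches. All the classes $\Pi^0_n$, $\Sigma^1_n$, etc. are the effective ones.

Let $U$ be a nonempty recursive set of strings, the *universal set*. Its subsets are *concepts*. A *class* is a family $\mathcal C=\{L_i\}_{i\in N}$ of concepts for which "$w\in L_i$" is decidable. A *positive presentation* of a nonempty concept $L$ is an infinite sequence whose range is $L$. A *complete presentation* of $L$ lists every element of $U$ with a label telling whether it lies in $L$. The entries of a presentation are *facts*.

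**Definition 2.1.** A concept $L_i$ is a *minimal concept* of $L$ within $\mathcal C$, if $L\subseteq L_i$ and no $j$ satisfies $L\subseteq L_j\subsetneq L_i$. We write $\mathrm{Min}(L)$ for the set of such indices $i$. A *finite tell-tale* of $L_i$ is a finite set $T$ with $i\in\mathrm{Min}(T)$.

**Definition 2.2.** A *mixed guess* is a probability distribution on $N$ with finite support and rational weights. A *learner* is any function $M$ from finite sequences of facts to mixed guesses.

We say that $M$ *minimally infers $\mathcal C$ in probability from positive data*, if
$$\lim_{n\to\infty}M(\sigma[n])(\mathrm{Min}(L))=1$$
for every concept $L$ with $\mathrm{Min}(L)\ne\emptyset$ and every positive presentation $\sigma$ of $L$. If there is such an $M$, then $\mathcal C$ is *minimally inferable in probability from positive data*. The definitions for complete data are the same, with complete presentations.

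Allowing arbitrary distributions as guesses changes nothing, since the $n$-th guess can be approximated within $1/n$. Every class that is minimally inferable in Mukouchi's sense is minimally inferable in probability.

**Definition 2.3.** A relation on strings is *automatic*, if a finite automaton that reads the arguments in parallel recognizes it. A class is *automatic*, if $U$ is regular, its concepts are named by the strings of a regular set, and "$w$ lies in the concept named $i$" is automatic. The names are numbered in length-lexicographic order, and the class is coded by the automata.

A relation that is first-order definable from automatic relations is automatic, and an automaton for it can be computed [18]. An automatic class is inferable in the limit from positive data if and only if each of its concepts has a finite tell-tale [16]. This is a first-order condition, and so it is decidable.

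**Definition 2.4.** In the game on a set $P\subseteq N^N$, Players I and II alternately choose natural numbers, and II wins if the resulting sequence lies in $P$. Let WIN be the set of indices of $\Pi^0_4$ sets $P$ for which II has a winning strategy. A set is *complete for $\Pi^0_4$ games*, if it is many-one equivalent to WIN.

**Theorem 2.1** (Martin [21]). *If $P$ is a Borel set, then one of the players has a winning strategy.*

## 3. Inference of a Minimal Concept in Probability

We first relate Definition 2.2 to random examples. The device of turning a presentation into a distribution goes back to Angluin [3].

**Proposition 3.1.** *A class $\mathcal C$ is minimally inferable in probability from positive data, if and only if some learner $M$ has the following property. For every distribution $\nu$ on $U$ whose support $L$ has a minimal concept, the expectation of $M(w_1,\dots,w_n)(\mathrm{Min}(L))$ tends to 1, where the $w_t$ are drawn independently from $\nu$.*

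*Proof.* (I) The "only if" part. The random sequence is almost surely a positive presentation of $L$. Hence the bounded convergence theorem applies.

(II) The "if" part. Let $\sigma=w_1,w_2,\dots$ be a positive presentation of $L$. Let $\nu$ be the distribution of $w_t$ when $t\ge1$ is chosen with probability $2^{-t}$, and let $\nu_n$ be that of $w_{\min(t,n)}$. Then $\nu$ has support $L$, and $\nu_n$ depends only on $\sigma[n]$.

Let $M'(\sigma[n])$ be the average of the outputs of $M$ on $n$ independent draws from $\nu_n$. The $n$-fold products of $\nu$ and $\nu_n$ are within $n2^{-n}$ in total variation. Thus $M'(\sigma[n])(\mathrm{Min}(L))\to1$ whenever $\mathrm{Min}(L)\neq\emptyset$. ∎

If $U\in\mathcal C$, the error probability in Proposition 3.1 is exactly the minimal identification error of [15]. The distributions left out are those on which every guess is wrong.

The hypothesis of the next theorem follows from the MEF-condition of Sato and Moriyama, and hence from M-finite thickness (cf. [22]). The "if" part needs no hypothesis and is essentially due to Høgsgaard and Pabbaraju [15]. The other part uses the locking argument of Blum and Blum [7].

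**Theorem 3.2.** *Assume that every nonempty finite subset of a concept in $\mathcal C$ has a minimal concept. Then $\mathcal C$ is minimally inferable in probability from positive data, if and only if every nonempty $L$ with $\mathrm{Min}(L)\neq\emptyset$ includes a finite tell-tale of some $L_i\supseteq L$.*

*Proof.* (I) The "if" part. List all pairs $(T,i)$ such that $T$ is a finite tell-tale of $L_i$. On a set $S$ of facts, guess $i$ for the first pair with $T\subseteq S\subseteq L_i$, if there is one. This learner settles on the first pair with $T\subseteq L\subseteq L_i$, and then $i\in\mathrm{Min}(L)$.

(II) The "only if" part. Let $M$ be a successful learner. There is a nonempty finite sequence $\tau$ from $L$ such that $M(\tau')(\mathrm{Min}(L))\ge2/3$ for every extension $\tau'$ of $\tau$ within $L$. Otherwise we could alternately append a failing extension and the next element of $L$, and obtain a presentation on which $M$ fails.

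Let $T$ be the range of $\tau$, and extend $\tau$ to a positive presentation of $T$. Since $T$ has a minimal concept, $M$ eventually gives weight at least $2/3$ to both $\mathrm{Min}(T)$ and $\mathrm{Min}(L)$. Any index in both sets is as required. ∎

For an arbitrary class, we define the *inference game*. Player I plays the elements of a sequence $\sigma$ in $U$, and II answers with mixed guesses $p_1,p_2,\dots$. Let $L$ be the range of $\sigma$. Then II wins if $\mathrm{Min}(L)=\emptyset$ or $p_n(\mathrm{Min}(L))\to1$.

**Theorem 3.3.** *(a) The inference game is a $\Pi^0_4$ game, uniformly in $\mathcal C$. Player II has a winning strategy if and only if $\mathcal C$ is minimally inferable in probability from positive data.*

*(b) If $\mathcal C$ is not so inferable, then I has a winning strategy.*

*Proof.* We have $i\in\mathrm{Min}(L)$ if and only if
$$L\subseteq L_i\ \text{ and }\ \forall j\,(L\not\subseteq L_j\ \text{ or }\ L_j\not\subseteq L_i\ \text{ or }\ L_i\subseteq L_j).$$
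This is $\Pi^0_2$ in $\sigma$, so "$\mathrm{Min}(L)=\emptyset$" is $\Pi^0_3$. Since $p_n$ has finite support, "$p_n(\mathrm{Min}(L))\ge1-2^{-m}$" is also $\Pi^0_2$. The prefix $\forall m\,\exists n_0\,\forall n\ge n_0$ makes it $\Pi^0_4$.

Winning strategies of II correspond to successful learners, which gives (a). Theorem 2.1 gives (b). ∎

The same holds for complete data. There I plays labelled elements, and also loses if they do not form a complete presentation, which is a $\Sigma^0_2$ condition.

Theorem 3.3 stays close to the definition. The rest of the paper shows that its logical complexity cannot be reduced.

## 4. Simulation of Infinite Games

We first work with an abstract form of the inference problem.

**Definition 4.1.** A *selection problem* is a uniformly $\Pi^0_2$ family $\{A_g\}_{g\in N}$ of sets whose union is $\{0,1\}^N$. A guess $g$ is *correct* for $x$, if $x\in A_g$. A *solver* is a function $f$ from binary strings to mixed guesses such that, for every $x$, the weight that $f(x[n])$ gives to the correct guesses tends to 1.

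**Theorem 4.1.** *From an index of a $\Pi^0_4$ relation $R\subseteq\{0,1\}^N\times N^N$, we can compute a selection problem with the following properties.*

*(a) If $\exists y\,\forall z\,R(y,z)$, then it has a solver.*

*(b) If $\exists z\,\forall y\,\neg R(y,z)$, then it has no solver.*

In this problem the intended solver guesses initial segments of $y$. The input $x$ names a sequence $z$ and runs countably many attacks, each of which declares some guesses wrong. An attack can strike a sequence $y$ infinitely often only by certifying $\neg R(y,z)$. The difficulty is in (b), because a solver may spread its weight over many strings and move it in response to each strike. To overcome this, we allow strikes to be withdrawn.

**A normal form.** Choose a decidable $Q$ such that
$$\neg R(y,z)\iff\exists j\,\forall e\,\exists b\,\forall n\ Q(j,e,b,y[n],z[n]).$$
Let $S^z_{j,e,b}$ be the tree of strings $s$ that satisfy $Q(j,e,b,s[n],z[n])$ for all $n\le|s|$. Put
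$$T^z_{j,e,b}=\bigcup_{j'\le j}\ \bigcap_{e'\le e}\ \bigcup_{b'\le b}S^z_{j',e',b'},\qquad B^z_j=\bigcap_e\bigcup_b\,[T^z_{j,e,b}].$$
The trees $T^z_{j,e,b}$ increase with $j$ and $b$, and decrease with $e$. Membership of $s$ in them is decidable from $z[\,|s|\,]$.

Taking branches commutes with finite unions and intersections of trees. Hence, by the pigeonhole principle, $y\in B^z_j$ if and only if some $j'\le j$ satisfies $\forall e\,\exists b\ y\in[S^z_{j',e,b}]$. Therefore
$$B^z_0\subseteq B^z_1\subseteq\cdots\quad\text{and}\quad\bigcup_jB^z_j=\{y\mid\neg R(y,z)\}.\tag{1}$$

**Guesses and attacks.** Let $G_k=\{0,1\}^k\times\{0,1\}^k$. The guesses are the members of $\bigcup_kG_k$, numbered effectively.

**Definition 4.2.** For $a\in N$, an *$a$-strike* is a tuple $(k,H,b,\rho)$ with $k>a$, $H\subseteq\{0,1\}^k$, $b\in N$ and $\rho\in\{0,1\}^a$. We call $k$ its *level* and $b$ its *bound*. It *hits* the guesses $(s,r)\in G_k$ such that $s\in H$ and $r[a]=\rho$.

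An *$a$-attack* is a finite or infinite sequence of $a$-strikes $(k_e,H_e,b_e,\rho_e)$, $e=0,1,\dots$, with $k_0<k_1<\cdots$. It is *legal* for $z$, if the following holds with $j=\lfloor a/2\rfloor$:
$$\text{if } e<e' \text{ and } s\in H_{e'} \text{ extends a member of } H_e, \text{ then } s\in T^z_{j,e,b_e}.\tag{2}$$

A *plan* $\Phi$ assigns to each $a$ a finite $a$-attack $\Phi(a)$, which is empty for almost all $a$. A plan $\Phi'$ *extends* $\Phi$, if each $\Phi(a)$ is an initial segment of $\Phi'(a)$.

**The selection problem.** An *item* is a pair of a natural number and a plan. Fix an effective coding in which every number codes an item and every item has infinitely many codes. A sequence $x=0^{m_0}1\,0^{m_1}1\cdots$ with infinitely many ones then determines items $(z(t),\pi_t)$, coded by $m_t$, and thus a sequence $z\in N^N$.

A finite $a$-attack is *permanent* in $x$, if it is legal for $z$ and is an initial segment of $\pi_t(a)$ for almost all $t$. Any two permanent $a$-attacks are comparable, so their union $\alpha^x_a$ is a legal $a$-attack.

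For $g\in G_k$, let $x\in A_g$ if and only if either

(i) $x$ has exactly $k$ ones, or

(ii) $x$ has infinitely many ones, and no strike of a permanent attack hits $g$.

Legality of a finite attack is decided by finitely many items. Thus being hit by a permanent attack is a $\Sigma^0_2$ condition, and the sets $A_g$ are uniformly $\Pi^0_2$. The only member of $G_0$ is never hit, so every $x$ has a correct guess.

*Proof of Theorem 4.1.* (a) Assume that $R(y,z)$ holds for all $z$. On a string with $k$ ones, let $f$ be the uniform distribution on $\{y[k]\}\times\{0,1\}^k$. If $x$ has finitely many ones, then $f$ is eventually correct with probability 1.

Let $x$ have infinitely many ones, and let $z$ be its sequence. Fix $a$, and put $j=\lfloor a/2\rfloor$. Suppose that infinitely many strikes of $\alpha^x_a$ satisfy $y[k_e]\in H_e$. By (2), $y\in[T^z_{j,e,b_e}]$ for each such $e$. Since the trees decrease with $e$, it follows that $y\in B^z_j$, contrary to (1). So there are only finitely many such strikes.

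An attack has at most one strike of level $k$. Such an $a$-strike hits a set of weight $2^{-a}$ if its set $H$ contains $y[k]$, and of weight 0 otherwise. Hence for each $a_0$ and all sufficiently large $k$, the wrong guesses have weight at most $\sum_{a>a_0}2^{-a}=2^{-a_0}$. Thus $f$ is a solver.

(b) Fix $z$ such that $R(y,z)$ fails for all $y$, and omit the superscript $z$. Suppose that $f$ is a solver.

A *history* is a finite sequence of plans. For each history $h$ we define strings $w(h)$ and $u(h)$, each with exactly $k=|h|$ ones. For the empty history, $w(h)$ is empty. The correct guesses for $w(h)0^\infty$ are exactly those in $G_k$, so there is a least $m$ with $f(w(h)0^m)(G_k)\ge1/2$. Put
$$u(h)=w(h)0^m,\qquad w(h\pi)=w(h)0^{m'}1,$$
where $m'$ is the least code of the item $(z(k),\pi)$ with $m'\ge m$. Note that $u(h)$ is an initial segment of $w(h\pi)$.

Define a distribution $p_h$ on $\{0,1\}^k$ by
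$$p_h(H)=\frac{f(u(h))(H\times\{0,1\}^k)}{f(u(h))(G_k)}.$$
For $a<k$ and $H\subseteq\{0,1\}^k$, there is a $\rho\in\{0,1\}^a$ such that the guesses hit by $(k,H,b,\rho)$ have weight at least $2^{-a-1}p_h(H)$ under $f(u(h))$. With the first such $\rho$, we call this the *$a$-strike at $(h,H)$ with bound $b$*.

A *condition* is a pair $(h,\Phi)$ of a history and a plan whose attacks are all legal for $z$. A *future* of $(h,\Phi)$ is a history obtained by appending to $h$ zero or more plans, each of which extends $\Phi$. A condition $(h',\Phi')$ *extends* $(h,\Phi)$, if $h'$ is a future of $(h,\Phi)$ and $\Phi'$ extends $\Phi$.

Extension is transitive, and every future of an extension is a future of the original condition. Note that $\Phi'$ need not retain the additional strikes displayed in $h'$.

**Claim A.** Let $(h_i,\Phi_i)$, $i\in N$, be conditions, each extending the previous one. Let $a\in N$ and $\delta>0$. Then $\bigcup_i\Phi_i(a)$ contains only finitely many strikes at pairs $(h_i,H)$ with $p_{h_i}(H)\ge\delta$.

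*Proof of the claim.* Suppose that there are infinitely many. Their levels increase, so $|h_i|\to\infty$. The strings $w(h_i)$ then converge to an $x$ with infinitely many ones, whose sequence is $z$. Every $u(h_i)$ is an initial segment of $x$.

All plans after $h_i$ extend $\Phi_i$, so $\Phi_i(a)$ is permanent in $x$. Thus $f$ gives weight at least $2^{-a-1}\delta$ to wrong guesses on infinitely many initial segments of $x$. This is a contradiction. □

The next claim uses an attack with odd number to fix a level that decides membership in a given tree, up to a small weight, in all futures. It is an analogue of the Dieudonné–Grothendieck argument, which derives uniform regularity of a set of measures from their behavior on disjoint open sets [14].

**Claim B.** Let $(h,\Phi)$ be a condition, $T$ a tree, and $\varepsilon>0$. There is an extension $(h',\Phi')$, with $\Phi'(a)=\Phi(a)$ for all even $a$, such that every future $h''$ of $(h',\Phi')$ satisfies
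$$p_{h''}\bigl(\{s\mid s[\,|h'|\,]\in T\text{ and }s\notin T\}\bigr)\le\varepsilon.$$

*Proof of the claim.* Choose an odd $a$ such that $\Phi(a)$ is empty. Append copies of $\Phi$ to $h$ to obtain $h_0$ with $|h_0|>a$, and put $\Phi_0=\Phi$. We proceed by the following stages.

*Stage $i$ ($\ge0$):* If $(h_i,\Phi_i)$ is as required, then stop. Otherwise it has a future $h_{i+1}$ such that
$$H_i=\{s\in\{0,1\}^{|h_{i+1}|}\mid s[\,|h_i|\,]\in T\text{ and }s\notin T\}$$
satisfies $p_{h_{i+1}}(H_i)>\varepsilon$. As $H_i\ne\emptyset$, we have $|h_{i+1}|>|h_i|$. Obtain $\Phi_{i+1}$ by appending to $\Phi_i(a)$ the $a$-strike at $(h_{i+1},H_i)$ with bound 0.

If $l<i$ and $s\in H_i$, then $s[\,|h_{l+1}|\,]\in T$, whereas $H_l$ is disjoint from $T$. So no member of $H_i$ extends a member of $H_l$, and (2) holds vacuously. Thus each $(h_{i+1},\Phi_{i+1})$ is a condition extending $(h_i,\Phi_i)$. By Claim A, the process stops. □

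We now run all attacks with even numbers together. Enumerate all triples of natural numbers as $(j_l,e_l,c_l)$, $l\in N$, and put $T^l=T_{j_l,e_l,c_l}$. Start from the empty history and the empty plan.

*Stage $i$ ($\ge0$):*

1. Append $2i+1$ copies of the current plan to the current history. Then apply Claim B with $T^i$ and $\varepsilon=2^{-i-2}$. Let $h_i$ be the resulting history, and put $n_i=|h_i|$. Thus $n_i>2i$, and the $n_i$ increase.

2. Put
$$K_i=\{s\in\{0,1\}^{n_i}\mid\text{for all }l\le i,\ s[n_l]\in T^l\text{ implies }s\in T^l\}.$$

3. For each $j\le i$ do the following. Let $e$ be the number of strikes in the current $2j$-attack, and put
$$J=\{l\le i\mid j_l=j,\ e_l=e\},\qquad H=K_i\cap\bigcup_{l\in J}T^l.$$
If $p_{h_i}(H)\ge1/4$, append to this attack the $2j$-strike at $(h_i,H)$ with bound $\max_{l\in J}c_l$.

We check that the attacks remain legal. Let the strike number $e$ of the $2j$-attack be made at Stage $i$, with sets $J,H$ and bound $b$. Let $s'$ belong to the set of a later strike, made at Stage $i'$, and let $s'$ extend some $s\in H$. Choose $l\in J$ with $s\in T^l$. Then $s'[n_l]\in T^l$. Since $s'\in K_{i'}$, we obtain $s'\in T^l\subseteq T_{j,e,b}$, which is (2).

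Hence the stages produce conditions, each extending the previous one. For every $l\le i$, the history $h_i$ is a future of the condition given by Claim B at Stage $l$. Therefore
$$p_{h_i}(K_i)\ge1-\sum_{l\le i}2^{-l-2}>1/2.\tag{3}$$

**Claim C.** For some $j$, the $2j$-attack receives infinitely many strikes.

*Proof of the claim.* Let $\mu_i$ be the measure on $\{0,1\}^N$ that gives $s0^\infty$ the weight $p_{h_i}(\{s\})$ for each $s\in\{0,1\}^{n_i}$. By compactness, a subsequence converges on every clopen set to a Borel probability measure $\mu$. By (1) and the choice of $z$, the sets $B_j$ increase to the whole space. Choose $j$ with $\mu(B_j)>3/4$.

Suppose that the $2j$-attack receives exactly $e$ strikes in all. The increasing union $\bigcup_b[T_{j,e,b}]$ includes $B_j$. So there is an $l$ with $j_l=j$, $e_l=e$ and $\mu([T^l])>3/4$. The clopen set $Y=\{y\mid y[n_l]\in T^l\}$ includes $[T^l]$. Hence $\mu_i(Y)>3/4$ for infinitely many $i$.

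Take such an $i\ge\max(j,l)$ later than all $e$ strikes. By (3), the strings $s\in K_i$ with $s[n_l]\in T^l$ have weight greater than $1/4$ under $p_{h_i}$. They lie in $T^l$ by the definition of $K_i$. So Stage $i$ adds another strike, which is a contradiction. □

Claim C contradicts Claim A with $\delta=1/4$. Therefore there is no solver. ∎

## 5. Automaton Definable Classes

In this section we realize every selection problem as a problem of minimal inference.

**Theorem 5.1.** *From a selection problem $\{A_g\}$ we can compute automatic classes $\mathcal C$ and $\mathcal C^+$ with the following properties.*

*(a) Each class contains its universal set, and is inferable in the limit from positive data by a computable machine.*

*(b) $\mathcal C$ is minimally inferable in probability from positive data, if and only if the problem has a solver.*

*(c) Every concept has a minimal concept within $\mathcal C^+$. This class is minimally inferable in probability from complete data, if and only if the problem has a solver.*

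*Proof.* Take a deterministic Turing machine $Z$ with an oracle tape such that $x\in A_g$ if and only if $Z$ with oracle $x$ accepts $(g,m)$ for every $m$. The inputs are written in unary on separate tapes.

A configuration $\kappa$ records the state, the work tapes and the head positions, but not the oracle. Let $\kappa(g,m)$ be the initial configuration. We may assume that every non-accepting $\kappa$ reads an oracle position $n(\kappa)$, and has successors $\kappa_0$ and $\kappa_1$ according to the bit read.

We use propositional variables $X_n$ and $Y_{\kappa,t}$, where $n,t\in N$. Let $V$ be the set of their literals. A *clause* is a set of literals. The *common clauses* are the following:

- $\{v,\neg v\}$, for every variable $v$;
- $\{Y_{\kappa,t}\}$, for accepting $\kappa$ and all $t$;
- $\{\neg Y_{\kappa,0}\}$, for non-accepting $\kappa$;
- the two clauses of three literals that express "if $X_{n(\kappa)}=d$, then $Y_{\kappa,t+1}\leftrightarrow Y_{\kappa_d,t}$", for non-accepting $\kappa$, all $t$, and $d\in\{0,1\}$.

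For $x\in\{0,1\}^N$, give $X_n$ the value $x(n)$. Make $Y_{\kappa,t}$ true if and only if $Z$, started in $\kappa$ with oracle $x$, accepts within $t$ steps. Let $V_x$ be the set of true literals. Call a subset of $V$ *consistent*, if it contains no variable together with its negation. By induction on $t$, the consistent sets that meet every common clause are exactly the sets $V_x$.

A *label* is a number $g$ or a variable $v$. The clauses of $g$ are the common clauses and the clauses $\{Y_{\kappa(g,m),t}\mid t\in N\}$ for $m\in N$. The clauses of $v$ are $\{v\}$ and $\{\neg v\}$. Each clause is named by its kind and its parameters, and we use the same letter for a clause and its name.

A *marker* is a triple $(\lambda,c,n)$, where $\lambda$ is a label, $c$ is a clause of $\lambda$, and $n\in N$. Let $U$ consist of the literals and the markers. The class $\mathcal C$ consists of $U$ and the concepts
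$$D_\lambda=V\cup\{\text{all markers with first entry }\lambda\},$$
$$D_{\lambda,c,n}=(V\setminus c)\cup\{(\lambda,c,m)\mid m\ge n\},$$
for all labels $\lambda$ and markers $(\lambda,c,n)$.

We write numbers in unary and tuples on parallel tracks. One step of $Z$ changes each tape only locally. Hence the relations "$\kappa$ is accepting", "$\kappa=\kappa(g,m)$", "$n=n(\kappa)$" and "$\kappa'=\kappa_d$" are automatic. The set $U$, the set of names and the membership relation are first-order definable from these relations, the order on $N$ and the coding of tuples. So $\mathcal C$ is automatic, and its automata can be computed.

We now determine the minimal concepts of a target $L\subseteq U$.

(I) In case $L$ contains a marker $(\lambda,c,n)$. The concepts containing this marker form the finite chain
$$D_{\lambda,c,n}\subsetneq\cdots\subsetneq D_{\lambda,c,0}\subsetneq D_\lambda\subsetneq U.$$
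The least member of the chain that includes the facts seen so far can be computed, and it converges to the least concept including $L$. Since every concept in $\mathcal C$ contains a marker, this proves (a) for $\mathcal C$.

(II) In case $L\subseteq V$. The concept $U$ is not minimal, since $L\subseteq D_\lambda$. No $D_{\lambda,c,n}$ is minimal, since $D_{\lambda,c,n+1}$ is smaller and has the same literals. The concepts properly included in $D_\lambda$ are exactly the $D_{\lambda,c,n}$. Thus $D_\lambda$ is minimal if and only if $L$ meets every clause of $\lambda$. In particular:

- if $L$ contains $v$ and $\neg v$, then $D_v$ is a minimal concept of $L$;
- the minimal concepts of $V_x$ are the $D_g$ with $x\in A_g$;
- no other consistent set has a minimal concept.

We prove (b). Given a solver $f$, let the learner use the first applicable rule among the following.

1. If a marker has appeared, proceed as in (I).
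2. If $v$ and $\neg v$ have appeared for some $v$, guess $D_v$.
3. Let $n$ be the largest number such that values of $X_0,\dots,X_{n-1}$ have appeared. Apply $f$ to these $n$ bits, and replace each guess $g$ by $D_g$.

By (I) and (II), this learner succeeds on every target that has a minimal concept.

Conversely, let $M$ be a successful learner. Fix an enumeration of the variables, and let $\sigma_x$ list $V_x$ in that order. The value of each variable depends on a bounded initial segment of $x$. So there is a nondecreasing unbounded function $\ell$ such that $x[n]$ determines $\sigma_x[\ell(n)]$ for all $x$.

Let $f(x[n])$ be $M(\sigma_x[\ell(n)])$, with $D_g$ read as $g$ and any other concept read as 0. Every $V_x$ has a minimal concept, so $f$ is a solver by (II).

To obtain $\mathcal C^+$, add to the universal set, and to the concept $U$, a new marker $\#_c$ for each common clause $c$. Add also the concepts
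$$E_c=(V\setminus c)\cup\{\#_c\}.$$
This class is again automatic. The only concepts containing $\#_c$ are $E_c$ and the universal set, so the argument in (I) still applies and gives (a).

For $L\subseteq V$, the only change in (II) is that $E_c$ is a minimal concept of $L$ when $L$ misses $c$. Hence every target now has a minimal concept, and the minimal concepts of $V_x$ are unchanged.

Given a solver, apply the three rules to the positive facts, and insert a further rule before the third. If all literals of a common clause $c$ have appeared as negative facts, guess $E_c$. Common clauses are finite, so this learner succeeds. The converse is proved as in (b), with $\sigma_x$ the complete presentation of $V_x$ in a fixed order. ∎

We arrive at the main theorem.

**Theorem 5.2.** *(a) The set of automatic classes that are minimally inferable in probability from positive data is complete for $\Pi^0_4$ games. Hardness holds for classes that contain the universal set and are inferable in the limit from positive data.*

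*(b) The same holds for minimal inference in probability from complete data. Here hardness holds even if, in addition, every concept has a minimal concept within the class.*

*Proof.* Both sets reduce to WIN by Theorem 3.3 and the remark after it.

Conversely, let $P$ be a $\Pi^0_4$ set. Regard every element of $N^N$ as a strategy, and let $0^{m_0}1\,0^{m_1}1\cdots$ code the strategy $(m_0,m_1,\dots)$. Let $R(y,z)$ say that $y$ has infinitely many ones, and that the play in which I follows $z$ and II follows the strategy coded by $y$ lies in $P$. This relation is $\Pi^0_4$, uniformly in $P$.

If II has a winning strategy, then $\exists y\,\forall z\,R(y,z)$. Otherwise I has one by Theorem 2.1, and then $\exists z\,\forall y\,\neg R(y,z)$. Theorems 4.1 and 5.1 give the reductions. ∎

The hard classes in (a) contain $U$. By Proposition 3.1, they therefore also give hardness for the minimal identification benchmark of [15], where vanishing error is required on every distribution that has a correct answer. Part (b) shows that, with negative examples, the difficulty persists when no target is exempt.

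## 6. Limits of Characterization

In this section, "inferable" means "minimally inferable in probability from positive data".

Let $\mathrm{ZFC}^-$ be ZFC without the power set axiom, formulated with the collection scheme. Let $\mathbb L_\alpha$ denote the levels of Gödel's constructible hierarchy. Let $\beta_0$ be the least ordinal with $\mathbb L_{\beta_0}\models\mathrm{ZFC}^-$, and put $\mathfrak M=\mathbb L_{\beta_0}$. This countable structure is the least transitive model of $\mathrm{ZFC}^-$, and its sets of natural numbers form a model of second-order arithmetic. We use two known facts.

**Theorem 6.1.** *(a) (Boolos and Putnam [8], Marek and Srebrny [20]; cf. [1, Lemma 2.14].) For every $\alpha<\beta_0$, the level $\mathbb L_{\alpha+\omega}$ contains a well-ordering of a set of natural numbers of order type $\alpha$.*

*(b) (Mostowski; see [17].) A $\Pi^1_1$ statement with parameters in $\mathfrak M$ holds in $\mathfrak M$ if and only if it is true. Hence every $\Sigma^1_2$ statement that holds in $\mathfrak M$ is true.*

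The next lemma is a form of the argument by which Friedman [12] and Martin showed that determinacy needs the power set axiom (see [1] for the history). We include a proof, since we need the strategies to be fixed sequences.

**Lemma 6.2.** *From a sentence $\psi$ of set theory we can compute a $\Pi^0_4$ relation $R$ such that $\exists y\,\forall z\,R(y,z)$ if $\mathfrak M\models\psi$, and $\exists z\,\forall y\,\neg R(y,z)$ otherwise.*

*Proof.* Let $\Theta$ be $\mathrm{ZFC}^-$ together with "every set is constructible" and "no $\mathbb L_\alpha$ is a model of $\mathrm{ZFC}^-$". Up to isomorphism, $\mathfrak M$ is its only well-founded model.

Call $z$ *good*, if it is the characteristic function of the elementary diagram of a model $\mathfrak N$ of $\Theta+\neg\psi$ that has domain $N$ and whose natural numbers are standard. This is a $\Pi^0_2$ condition.

Read $y$ as a list of binary relations on $N$. Call an ordinal $a$ of $\mathfrak N$ *listed*, if there is an $r\in\mathfrak N$ that $\mathfrak N$ regards as a well-ordering of a set of natural numbers of type $a$, and that occurs on the list as a set of pairs. This is a $\Sigma^0_2$ condition.

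Let $R(y,z)$ fail if and only if $z$ is good and either every ordinal of $\mathfrak N$ is listed or there is a least unlisted one. These two alternatives are $\Pi^0_3$ and $\Sigma^0_4$, respectively. So $R$ is $\Pi^0_4$.

(I) In case $\mathfrak M\models\neg\psi$. Let $z$ be the diagram of a copy of $\mathfrak M$. It is good, and its ordinals are well-ordered. So $R(y,z)$ fails for every $y$.

(II) In case $\mathfrak M\models\psi$. Let $y$ list exactly the well-orderings of sets of natural numbers that belong to $\mathfrak M$. Let $z$ be good. Then $\mathfrak N$ is not well-founded, so it has nonstandard ordinals, and there is no least one. It suffices to show that the listed ordinals are exactly the standard ones.

A listed ordinal is isomorphic to a true well-ordering, and so it is standard. Conversely, let $a$ be standard, of order type $\alpha$. Then $a+\omega$ is standard, and the corresponding level of $\mathfrak N$ is isomorphic to the true $\mathbb L_{\alpha+\omega}$. We have $\alpha<\beta_0$, since otherwise $\mathfrak N$ would recognize a level that satisfies $\mathrm{ZFC}^-$.

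Hence $\alpha+\omega<\beta_0$, and Theorem 6.1 (a) gives a well-ordering of type $\alpha$ that lies in both $\mathfrak M$ and $\mathfrak N$. The model $\mathfrak N$ regards it as a well-ordering, and the order type it computes must be $a$. So $a$ is listed. ∎

**Theorem 6.3.** *From a sentence $\psi$ we can compute an automatic class $\mathcal C_\psi$ that is inferable if and only if $\mathfrak M\models\psi$. Consequently, the set of codes of inferable automatic classes is not definable in $\mathfrak M$ without parameters. In particular, it is not arithmetical, $\Sigma^1_1$ or $\Pi^1_1$.*

*Proof.* Combine Lemma 6.2 with Theorems 4.1 and 5.1. If the set were definable in $\mathfrak M$, then truth in $\mathfrak M$ would be definable in $\mathfrak M$, contrary to Tarski's theorem. All $\Sigma^1_1$ and $\Pi^1_1$ sets of numbers are definable in $\mathfrak M$ by Theorem 6.1 (b). ∎

**Theorem 6.4.** *We can construct an automatic class $\mathcal C_*$ which ZFC proves to be inferable, but for which no successful learner belongs to $\mathfrak M$. Its inferability is provable neither in $\mathrm{ZFC}^-$ nor in second-order arithmetic.*

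*Proof.* By the diagonal lemma, we can construct a sentence $\psi$ such that
$$\mathfrak M\models\ \psi\leftrightarrow\text{``}\mathcal C_\psi\text{ is not inferable''}.$$
Put $\mathcal C_*=\mathcal C_\psi$. By Theorem 6.3, $\mathcal C_*$ is inferable if and only if $\mathfrak M$ satisfies that it is not.

A learner is coded by a set of natural numbers, and its success is a $\Pi^1_1$ property. So inferability is a $\Sigma^1_2$ statement. If it held in $\mathfrak M$ for $\mathcal C_*$, then it would be true by Theorem 6.1 (b), contrary to the equivalence above. Thus it fails in $\mathfrak M$, and therefore it is true. This argument is carried out in ZFC.

By Theorem 6.1 (b), a successful learner in $\mathfrak M$ would be recognized there as successful. So there is none. Finally, $\mathfrak M$ and its sets of natural numbers are models of the two weaker theories in which $\mathcal C_*$ is not inferable. ∎

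Many characterizations in learning theory say that a class is unlearnable exactly when it has an obstruction, such as a concept without a tell-tale, an infinite chain or an infinite tree. The existence of a countable object with an arithmetical, or even $\Pi^1_1$, property is a $\Sigma^1_2$ statement. The following corollary applies to every obstruction of this kind.

**Corollary 6.5.** *Let $\varphi$ be a $\Sigma^1_2$ property of automatic classes that no inferable class has. Then neither $\mathrm{ZFC}^-$ nor second-order arithmetic proves that every automatic class is inferable or satisfies $\varphi$. In particular, neither theory proves Theorem 3.3 (b) for automatic classes.*

*Proof.* Since $\mathcal C_*$ is inferable, $\varphi(\mathcal C_*)$ is false. By Theorem 6.1 (b), it is also false in $\mathfrak M$. So in $\mathfrak M$ the class $\mathcal C_*$ satisfies neither alternative. For the last assertion, let $\varphi$ say that I has a winning strategy in the inference game. ∎

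## 7. Concluding Remarks

For automatic classes, ordinary inferability from positive data is decidable. Minimal inferability in probability is complete for $\Pi^0_4$ games, and no characterization of it by $\Sigma^1_2$ obstructions can be proved without the power set axiom. This also clarifies the role of the MEF-condition in Mukouchi's work. With positive data, a minimal concept for each finite sample is enough to bring back a characterization by tell-tales.

The results have three limits. First, the completeness concerns unrestricted learners, since the existence of a computable learner is a $\Pi^1_1$ statement by its form. Second, the lower bound uses the requirement that the error tend to zero, and the error that we force depends on the learner. Third, the hard classes are built for the purpose. It remains open whether a comparable difficulty occurs in a hypothesis space of independent interest that violates the MEF-condition.
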